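\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{\bf Data-Driven Reachability with Christoffel Functions:\\ A Sample Bound Linear in $1/\epsilon$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reachable set can be estimated from simulations by the smallest sublevel set of the empirical inverse Christoffel function that contains the data. Devonport, Yang, El Ghaoui and Arcak proved that this set has probability mass at least $1-\epsilon$, with confidence $1-\delta$, after $O((D\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ samples. Here $D=\binom{n+2k}{n}$, where $n$ is the state dimension and $k$ the order. We prove that $O((D\log\log(D/\delta)+\log(1/\delta))/\epsilon)$ samples suffice. The estimator is unchanged, no data are held out, and the distribution is arbitrary. Together with an elementary lower bound, this shows that the sample complexity is $\Theta(\log(1/\delta)/\epsilon)$ for every fixed $n$ and $k$. For fixed $n$, the dependence on $k$ is optimal up to the iterated logarithm.
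\end{abstract}

\section{Introduction}

Safety verification often comes down to locating the states that a system can reach. When the system is available only as a simulator or an experiment, one can sample trajectories, enclose their endpoints in a set, and certify that a new trajectory is unlikely to end outside it. The cost of the certificate is the number of trajectories it requires.

Christoffel functions are well suited to this task. Their level sets follow the shape of a point cloud~\cite{LP}, and computing them takes one matrix inversion. Devonport, Yang, El Ghaoui and Arcak~\cite{DYEA} proposed the smallest sublevel set of the empirical inverse Christoffel function that contains all the samples. By a Vapnik--Chervonenkis (VC) argument, they showed that it has accuracy $\epsilon$ with confidence $1-\delta$ once
\begin{equation}\label{eq:old}
N\ge\frac5\epsilon\Big(\log\frac4\delta+D\log\frac{40}\epsilon\Big),
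\qquad D=\binom{n+2k}{n}.
\end{equation}

Later work has lowered the sample size by changing the procedure. The extended version~\cite{DYEA2} retains~\eqref{eq:old} for this estimator, and adds a data-dependent PAC-Bayes certificate for a level fixed in advance. Tebjou, Frehse and Chamroukhi~\cite{TFC} choose the level on a separate calibration set, for which $\log(1/\delta)/\epsilon$ points are enough. They also propose a transductive variant. Certificates based on holdout data, conformal prediction and scenario optimization are developed and compared in~\cite{DDTA,DKA}, while~\cite{LTSM} studies Hausdorff accuracy under geometric assumptions. For the original estimator, which uses the same data for the polynomial and for the level, we know of no distribution-free bound of smaller order than~\eqref{eq:old}.

The factor $\log(1/\epsilon)$ cannot be removed for all rules that fit the data within a VC class~\cite{AO}. It can be removed for convex scenario programs~\cite{CG}, for rules with monotone error regions~\cite{Han}, and for stable compression schemes~\cite{BHMZ}. Those results do not cover the Christoffel estimator, because every sample affects the polynomial and a new sample can expel a previously covered point.

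We show that the factor can nevertheless be removed. Theorem~\ref{thm:main} replaces $\log(1/\epsilon)$ by $\log\log(D/\delta)$, so the sample size is linear in $1/\epsilon$. The proof confines nearly all of the overfitting to a fixed region whose expected number of samples is bounded independently of $N$. It then shrinks this region, using the fact that the data enter the polynomial only through a sum. Section~\ref{sec:examples} shows how close the result is to optimal.

\subsection*{Notation}
For $n,k\ge1$, the vector $z_k(x)\in\R^m$, $m=\binom{n+k}{n}$, lists the monomials of degree at most $k$ in $x\in\R^n$. Note that $2\le m\le D$ and $D\ge3$. For symmetric matrices, $\langle A,B\rangle=\tr(AB)$, and $|A|$ is the Frobenius norm. Logarithms are natural unless a base is shown. The letter $c$ denotes an absolute constant whose value may change between occurrences.

\section{Preliminaries}

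\subsection{Probabilistic Reachability Analysis}
Let $\Phi(t_1;t_0,x_0,d)\in\R^n$ be the state at time $t_1$ of a system started from $x_0$ at time $t_0$ under a disturbance $d$. Draw $(x_0,d)$ at random from the allowed initial states and disturbances, and let $\mu$ be the law of the final state. Independent simulations give independent and identically distributed (iid) samples from $\mu$. We assume nothing about $\Phi$, so $\mu$ may be any Borel probability measure.

\begin{problem}\label{prob}
Given $\epsilon,\delta\in(0,1)$, use iid samples $x^{(1)},\dots,x^{(N)}$ from $\mu$ to construct a set $\hat R$ such that $\mu(\hat R)\ge1-\epsilon$ with probability at least $1-\delta$.
\end{problem}

\subsection{Christoffel Functions}
The empirical moment matrix and the empirical inverse Christoffel function of order $k$ are
\[
\hat M=\frac1N\sum_{i=1}^Nz_k(x^{(i)})z_k(x^{(i)})^\top,\qquad
C(x)=z_k(x)^\top\hat M^{-1}z_k(x).
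\]
If $\hat M$ is singular, we define $C(x)\in(0,\infty]$ by using $\hat M+\sigma^2I$ and letting $\sigma\downarrow0$. In either case $C(x^{(i)})\le N$. The estimator of~\cite{DYEA} is
\begin{equation}\label{eq:est}
\hat R=\{x\in\R^n:C(x)\le\alpha\},\qquad \alpha=\max_iC(x^{(i)}).
\end{equation}

\section{Sample Complexity of Christoffel Function Level Sets}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for all $n,k\ge1$, all $\mu$ and all $\epsilon,\delta\in(0,1)$, the set~\eqref{eq:est} solves Problem~\ref{prob} whenever
\begin{equation}\label{eq:new}
N\ge\frac c\epsilon\Big(\log\frac1\delta+D\log\log\frac D\delta\Big).
\end{equation}
The same holds with $\hat M+\sigma^2I$ in place of $\hat M$, for any fixed $\sigma>0$.
\end{theorem}

Equivalently, for every $N$ the missed mass is at most $c\lambda/N$ with probability at least $1-\delta$, where
\[
\lambda=\log(1/\delta)+D\log\log(D/\delta).
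\]
Integrating over $\delta$ gives
\[
\Ex\,[1-\mu(\hat R)]\le \frac{cD\log\log D}{N},
\]
whereas~\eqref{eq:old} gives a bound of order $D\log(N/D)/N$. If $\log(1/\delta)\ge D\log D$, then $\lambda\le4\log(1/\delta)$. In that range the sample size has the same order as a separate calibration set, uniformly in $n$ and $k$.

The proof rests on two propositions. Proposition~\ref{prop:in} bounds the missed mass inside any fixed set that receives at most $(5^D/\delta)^c$ samples on average. Proposition~\ref{prop:out} constructs such a set outside which little mass is missed.

\subsection{Tools and a Finite Model}

We use the following two known results.

\begin{lemma}[\cite{Dud}, Theorem 7.2; \cite{ATC}, Corollary 4; \cite{AB}, Chapter 4]\label{lem:vc}
The sets $\{f\ge0\}$, with $f$ a polynomial of degree at most $2k$ on $\R^n$, form a class of VC dimension $D$. For $N$ iid samples from any distribution, each of the following holds with probability at least $1-\delta$.
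\begin{enumerate}
\item[(a)] If~\eqref{eq:old} holds, every set in the class that contains the samples has measure at least $1-\epsilon$.
\item[(b)] The true and empirical measures of every set in the class differ by at most $c\sqrt{(D+\log(1/\delta))/N}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{War}; in this form, \cite{GJ}]\label{lem:warren}
A list of $v\ge D$ real polynomials of degree at most $m$ in $D$ variables takes at most $(8emv/D)^D$ sign vectors in $\{-,0,+\}^v$.
\end{lemma}

Since $\lambda\ge0.09D$, dividing $\delta$ by a constant changes $\lambda$ by a bounded factor. We may therefore assume $\delta\le1/3$ and allow a failure probability of $c\delta$.

It is enough to treat $\sigma>0$. Indeed, a point missed at $\sigma=0$ is missed for all small $\sigma$, and we can apply Fatou's lemma, first in that point and then in the sample. It is also enough to treat finitely supported $\mu$. To see this, write a random vector with law $\mu$ as an almost sure limit of finitely valued ones, and take $N+1$ independent copies. For $\sigma>0$, the condition that the last point is missed by the estimate from the first $N$ is open, so Fatou's lemma applies in the same way.

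We represent a finitely supported measure by a step function, which lets us divide its atoms. An \emph{instance} consists of a sample size $N$, a positive definite \emph{offset} matrix $B$, and a step function $x\mapsto a_x=z_xz_x^\top$ on $\Omega=[0,1)$, with $z_x\in z_k(\R^n)$. The matrices $a_x$ lie in a space $\cM$ of dimension $D$. From now until the end of the proof, $\mu$ is Lebesgue measure on $\Omega$, and \emph{mass} refers to $\nu=N\mu$. The mass of a fixed set is thus its expected number of samples. Fixed subsets of $\Omega$ are taken to be finite unions of half-open intervals. For a uniform iid sample $x^{(1)},\dots,x^{(N)}$, put
\[
S=B+\sum_{i=1}^Na_{x^{(i)}},\qquad h_x(S)=\langle a_x,S^{-1}\rangle,\qquad
V=\{x:h_x(S)>\max_ih_{x^{(i)}}(S)\}.
\]
We must show that $\nu(V)\le c\lambda$ with probability at least $1-c\delta$.

We will often condition on some sample points and move them into the offset. The other points then form a new instance, whose violation set contains $V$.

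Write
\[
b_{xy}=a_x-a_y,\qquad \Delta_{xy}(S)=h_x(S)-h_y(S)=\langle b_{xy},S^{-1}\rangle .
\]
Let $\cM_+$ be the set of positive semidefinite matrices in $\cM$. A \emph{comparison} is a triple $(x,y,A)$ with $A\succ0$. Its \emph{outcome} at $U\in\cM_+$ is the sign of $\Delta_{xy}(U+A)$. The next lemma says that a short description of $U$ determines most outcomes. Its proof is Dudley's packing argument~\cite{Dud}, and the use of such packings as short messages is familiar from communication complexity~\cite{KNR}.

\begin{lemma}\label{lem:cells}
Consider a random list of $p$ comparisons, and let $\eta\in(0,1)$. There is a partition of $\cM_+$ into at most $(cmp/\eta)^{2D}$ cells such that any two matrices in the same cell have identical lists of outcomes with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
The probability that the lists of outcomes differ is a pseudometric on $\cM_+$. Suppose that $K\ge e^D$ matrices have pairwise distances above $\eta/2$. With positive probability, $j=\lceil4\eta^{-1}\log K\rceil$ independent lists distinguish all of them. Each outcome is the sign of $\langle b_{xy},\operatorname{adj}(U+A)\rangle$, a polynomial in $U$ of degree less than $m$. Lemma~\ref{lem:warren} gives $K\le(8emjp/D)^D$. For $u=K^{1/D}$ this implies
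\[
u\le(40emp/\eta)\log u\le(40emp/\eta)\sqrt u,
\]
so $K\le(40emp/\eta)^{2D}$. Take a maximal separated family, and assign each matrix to a member within distance $\eta/2$.
\end{proof}

\subsection{Violations Inside a Set of Bounded Mass}

Let $\pi(L,v)$ be the supremum of $\Pr\{\nu(V\cap E)>v\}$ over all instances, of any sample size, and all fixed sets $E$ with $\nu(E)\le L$. Part (b) below replaces $L$ by roughly $D\log L$. It adapts the density-restoring partition of G\"o\"os, Pitassi and Watson~\cite{GPW}.

\begin{lemma}\label{lem:shrink}
For $L\ge D$ and $v\ge0$,
\begin{enumerate}
\item[(a)] $\pi\big(L,\ 10\log(8/\delta)+10D\log(40L/D)\big)\le\delta$;
\item[(b)] $\pi\big(L,\ 2v+6\log(1/\delta)+1\big)\le\pi\big(cD\log(L/\delta),\ v\big)+5\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $v_0\ge D$ be the stated bound. We may assume $\nu(E)>v_0$. By the Chernoff bound, $E$ receives at least $\nu(E)/2$ samples, except with probability $e^{-v_0/8}\le\delta/2$. Apply Lemma~\ref{lem:vc}(a) to these samples, with parameters $v_0/\nu(E)$ and $\delta/2$.

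(b) We may assume $N\ge2$ and $\nu(E)>0$.

\emph{Reducing the number of values on $E$.}
Cut $E$ into $p=\lceil cL^3/\delta\rceil$ pieces of equal mass, and draw $y_1,\dots,y_p$ independently and uniformly from $E$. Form a new instance in which $a$ equals $a_{y_i}$ on the $i$th piece. A sample for the new instance yields an iid sample for the old one: replace the first point in the $i$th piece by $y_i$, and any further points in that piece by fresh uniform points of $E$. Except with probability $L^2/p\le\delta$, no piece receives two points, and the two samples give the same $S$ and the same level. By Lemma~\ref{lem:vc}(b) applied to the $y_i$, the two values of $\nu(V\cap E)$ then differ by at most $1$, except with probability $\delta$. At a cost of $1$ in mass and $2\delta$ in probability, we may thus assume that $a$ is constant on each piece.

\emph{Choosing a smaller set.}
Call the first $N_1=\lfloor N/2\rfloor\ge N/3$ sample points the first block. Write $S=U+A$, where $U$ is the sum over that block, so that $A$ is independent of the block. Apply Lemma~\ref{lem:cells}, with $\eta=\delta$, to the $p^2$ comparisons $(x,y,A)$ between pieces. This gives at most $e^H$ cells, with $H\le cD\log(L/\delta)$.

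For a union of pieces $T$, let $\mathcal E_T$ be the event that the first block avoids $T$. For each cell, start with the event $\cA$ that $U$ lies in the cell, and repeat the following step while $\Pr(\cA)>\delta e^{-H}$. Choose a union of pieces $E'$, possibly empty, that maximizes
\[
\Pr(\cA\cap\mathcal E_{E'})\,e^{N_1\mu(E')/2}.
\]
Give the event $\cA'=\cA\cap\mathcal E_{E'}$ the label $E'$, and remove it from $\cA$. No label is chosen twice for one cell, so the process ends. The unlabeled events have total probability at most $\delta$.

Comparing $E'$ with the empty set, and using $\Pr(\mathcal E_{E'})\le e^{-N_1\mu(E')}$, we get $\Pr(\cA)\le e^{-N_1\mu(E')/2}$. Hence
\begin{equation}\label{eq:label}
\nu(E')\le6(H+\log(1/\delta))\le cD\log(L/\delta).
\end{equation}
Comparing $E'$ with $E'\cup T$, for a union of pieces $T\subseteq E\setminus E'$, we get
\begin{equation}\label{eq:dense}
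\Pr(\mathcal E_T\mid\cA')\le e^{-N_1\mu(T)/2}\le e^{-\nu(T)/6}.
\end{equation}

\emph{Bounding the violations.}
Fix a representative $\bar U$ of each cell. Given $\cA'$ and $A$, consider the nested sets $\{x\in E\setminus E':h_x(\bar U+A)\ge u\}$, $u\in\R$. Let $T$ be the smallest of them with mass at least $6\log(1/\delta)$. If there is none, $E\setminus E'$ itself has smaller mass. Otherwise, by~\eqref{eq:dense} and the independence of $A$, the first block meets $T$ except with probability $\delta$.

Except with probability $\delta$, the matrices $U+A$ and $\bar U+A$ order the pieces in the same way. Then $V\cap(E\setminus E')$ is one of the nested sets. It contains no sample point, so it is a proper subset of $T$, and its mass is below $6\log(1/\delta)$.

Finally, $E'$ depends only on the first block. Move that block into the offset. At least $N/2$ points remain, so by~\eqref{eq:label} the probability that $\nu(V\cap E')>2v$ is at most $\pi(cD\log(L/\delta),v)$.
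\end{proof}

\begin{proposition}\label{prop:in}
For every constant $c_1\ge1$ there is a constant $c_2$, depending only on $c_1$, such that $\pi\big((5^D/\delta)^{c_1},c_2\lambda\big)\le11\delta$.
\end{proposition}

\begin{proof}
One application of Lemma~\ref{lem:shrink}(b) reduces $L$ to $O(D(D+\log(1/\delta)))$. A second reduces it to $O(D\log(D/\delta))$. Now apply Lemma~\ref{lem:shrink}(a).
\end{proof}

\subsection{Violations Outside a Set of Bounded Mass}

Throughout this subsection we assume that
\begin{equation}\label{eq:lev}
h_x(B)\le\tau:=10^{-4}\delta/m\qquad\text{for all }x\in\Omega.
\end{equation}
This assumption is removed in Section~\ref{sec:finish}. Set
\[
r=\lceil\log(1/\delta)\rceil,\qquad s=2r,\qquad q_0=\lceil c_0\,25^D/\delta\rceil,
\]
where $c_0$ is a sufficiently large absolute constant. Below, $q$ is an integer greater than $q_0$. In particular, $q$ exceeds $20s$ and any given constant multiple of $5^D\log q$.

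\begin{proposition}\label{prop:out}
Under~\eqref{eq:lev}, there is a fixed set $E$ with $\nu(E)\le q_0^{100}$ such that $\nu(V\setminus E)\le1+er$ with probability at least $1-3\delta$.
\end{proposition}

The proof counts the ways of deleting $r$ of $N+r$ points so that all the deleted points are missed. Two such ways can coexist only if some missed point $x$ and sample point $y$ form a \emph{near tie}, meaning $\Delta_{xy}(S)\le s|b_{xy}|^2$. Lemmas~\ref{lem:rank} and~\ref{lem:ties} show that near ties are rare outside a set of bounded mass.

A change of basis in $\R^m$ leaves the scores $h_x$ unchanged, so we assume $\Ex S=I$. Then $|a_x|=\tr a_x\le\tau$ and $\int|a_x|\,d\nu\le m$, which gives $\Ex|S-I|^2\le\tau m$. Call $S$ \emph{regular} if $|S-I|\le1/100$. This fails with probability at most $\delta$. For regular $S,S'$, the identity $S'^{-1}-S^{-1}=-S^{-1}(S'-S)S'^{-1}$ gives
\begin{equation}\label{eq:lin}
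\big|\Delta_{xy}(S')-\Delta_{xy}(S)+\langle b_{xy},S'-S\rangle\big|\le0.03\,|b_{xy}|\,|S'-S|.
\end{equation}

Say that $y$ \emph{precedes} $x$ at $S$ if $h_y(S)>h_x(S)$, or if the scores are equal and $y<x$. Adding copies of a point can only move it back in this order.

\begin{lemma}\label{lem:one}
Let $S\succ0$ and $t>0$. If $y$ precedes $x$ at $S$, then $y$ precedes $x$ at $S+ta_x$. The same conclusion holds if $S$ is regular, $|a_x|\le1/t$, $b_{xy}\ne0$, and $0\le\Delta_{xy}(S)\le t|b_{xy}|^2/4$.
\end{lemma}

\begin{proof}
The Sherman--Morrison formula gives
\[
(1+th_x(S))\,\Delta_{xy}(S+ta_x)=\Delta_{xy}(S)-t\kappa,
\qquad \kappa=h_x(S)h_y(S)-(z_x^\top S^{-1}z_y)^2\ge0.
\]
This proves the first claim. For the second, write $b=b_{xy}$ and $\Delta=\Delta_{xy}(S)$. Since $\Delta\le h_x(S)\le1.02/t$, we have $\Delta^2\le0.26|b|^2$. Therefore
\[
2\kappa=\tr(bS^{-1}bS^{-1})-\Delta^2\ge(0.98-0.26)|b|^2,
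\]
and $t\kappa>\Delta$.
\end{proof}

Fix $q$ and put $t=q^{11}$. For a set $Y$ and $x\in Y$, let $\rk_x(S)$ be the mass of the points of $Y$ that precede $x$ at $S$. Define
\[
w_x(S)=\max\{2q-\rk_x(S),0\},\qquad
\Theta_Y(S)=\int_Y\big(w_x(S)-w_x(S+ta_x)\big)\,d\nu(x).
\]
The integrand is nonnegative by Lemma~\ref{lem:one}. The map $x\mapsto\rk_x(S)$ carries $\nu$ on $Y$ to Lebesgue measure on $[0,\nu(Y)]$. Hence
\begin{equation}\label{eq:total}
\int_Yw_x(S)\,d\nu(x)\quad\text{does not depend on $S$ and is at most $2q^2$.}
\end{equation}

\begin{lemma}\label{lem:rank}
Let $q^{100}/2\le\nu(X)\le q^{100}$. There is a fixed set $X^{(1)}\subseteq X$ with $\nu(X^{(1)})\le\nu(X)/4$ such that $\Ex\,\Theta_Y(S)\le5q^{-8}$ for every fixed $Y\subseteq X\setminus X^{(1)}$.
\end{lemma}

\begin{proof}
We will exchange the $t$ copies of $a_x$, one at a time, for copies of a matrix that does not depend on $x$, and then use~\eqref{eq:total}. Put
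\[
\gamma=q^{-21},\qquad J=q^{43},\qquad g=q^{44},\qquad \eta=q^{-300},
\]
and let $\mu_X$ be the uniform distribution on $X$. Except with probability $e^{-\nu(X)/8}$, at least $Jg$ samples lie in $X$. We condition on this event until the last line of the proof. Divide the first $Jg$ such samples into $J$ groups of size $g$. Then
\[
S=B'+U_1+\dots+U_J,
\]
where the summands are independent, $B'\succ0$, and each $U_j$ is the sum of $g$ independent matrices $a_y$ with $y\sim\mu_X$.

\emph{Step 1: a coupling within one group.}
For $x,x'\in X$, consider the $t$ comparisons
\begin{equation}\label{eq:tests}
\big(x,\ y,\ S-U_1+ia_x+(t-1-i)a_{x'}\big),\qquad 0\le i<t,
\end{equation}
where $y\sim\mu_X$ is independent of the sample. Call two fixed matrices in $\cM_+$ \emph{$(x,x')$-close} if their lists of outcomes differ with probability at most $\eta$. Let $\beta(x,x')$ be the least probability that $U+a_x$ and $U'+a_{x'}$ fail to be $(x,x')$-close, over all couplings in which $U$ and $U'$ both have the law of $U_1$. This law has finite support, so the minimum exists. It depends on $(x,x')$ only through $(a_x,a_{x'})$. We claim that
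\begin{equation}\label{eq:beta}
\iint\beta\,d\mu_X\,d\mu_X\le\gamma/4.
\end{equation}

Draw independent points $x_l^0,x_l^1\sim\mu_X$ for $0\le l\le g$, and condition on them. Apply Lemma~\ref{lem:cells} to the combined list~\eqref{eq:tests} for the $g+1$ pairs $(x_l^0,x_l^1)$. The logarithm of the number of cells is at most $2D\log(cmt(g+1)/\eta)\le q$. Let $\xi_0,\dots,\xi_g$ be independent fair bits, and let $Z$ be the cell that contains $\Sigma=\sum_la_{x_l^{\xi_l}}$. Let $\theta_l$ be the total variation distance between the laws of $Z$ given $\xi_l=0$ and given $\xi_l=1$.

By Pinsker's inequality, the mutual information between $\xi_l$ and $Z$ is at least $\theta_l^2/2$. Because the bits are independent, these mutual informations sum to at most the entropy of $Z$. Thus
\[
\frac1{g+1}\sum_l\theta_l\le\sqrt{\frac{2q}{g+1}}\le\frac\gamma4 .
\]
For each $l$, the two conditional laws of $\Sigma$ can be coupled so that they lie in the same cell with probability $1-\theta_l$. Matrices in the same cell are $(x_l^0,x_l^1)$-close. Averaging this coupling over the other $g$ pairs gives a coupling of the kind that defines $\beta$. Hence $\beta(x_l^0,x_l^1)\le\Ex[\theta_l\mid x_l^0,x_l^1]$. Taking expectations and averaging over $l$ proves~\eqref{eq:beta}.

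Choose $x^*\in X$ with $\int\beta(x,x^*)\,d\mu_X(x)\le\gamma/4$, and let $X^{(1)}=\{x\in X:\beta(x,x^*)>\gamma\}$. Markov's inequality gives $\nu(X^{(1)})\le\nu(X)/4$.

\emph{Step 2: averaging over the groups.}
Fix $x\in Y\subseteq X\setminus X^{(1)}$ and define
\[
G_i(x)=\Ex\,w_x\big(S+ia_x+(t-i)a_{x^*}\big),\qquad 0\le i\le t.
\]
Take an optimal coupling $(U,U')$ for $(x,x^*)$. Let $f(u)$ be its conditional failure probability given $U'=u$, so that $\Ex f(U_j)\le\gamma$. Use this coupling in place of the $j$th group, independently of the other summands. The matrix $S-U_j$ has the law of $S-U_1$. Also, a change in $w_x$ is at most the mass of the points $y\in X$ whose comparison with $x$ changes. So, on success of the coupling, the exchange alters the conditional mean of $w_x$ by at most $\nu(X)\eta$. Since $w_x\ge0$,
\[
G_{i+1}(x)\ge\Ex\Big[w_x\big(S+ia_x+(t-i)a_{x^*}\big)\big(1-f(U_j)\big)\Big]-\nu(X)\eta .
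\]
Average this inequality over $j$. By Hoeffding's inequality, $J^{-1}\sum_jf(U_j)\le2\gamma$ except with probability $e^{-2\gamma^2J}=e^{-2q}$. Therefore
\[
G_{i+1}(x)\ge(1-2\gamma)G_i(x)-2qe^{-2q}-q^{-200},
\]
and iteration gives $G_t(x)\ge(1-2t\gamma)G_0(x)-2tq^{-200}$.

By~\eqref{eq:total}, $G_0(x)$ and $\Ex\,w_x(S)$ have the same integral over $Y$. It follows that $\Ex\,\Theta_Y\le4t\gamma q^2+2tq^{-100}=4q^{-8}+2q^{-89}$. Removing the initial conditioning adds at most $2q^2e^{-\nu(X)/8}$.
\end{proof}

Lemma~\ref{lem:rank} concerns only comparisons within $Y$. We also need to control near ties with sample points outside $X$. For this we move sample points between matched locations, in the manner of the chain arguments for the Littlewood--Offord problem and Sperner's theorem~\cite{Erd,Lub}.

\begin{lemma}\label{lem:ties}
Let $\nu(X)\le q^{100}$. There are a fixed set $X'\subseteq\Omega$ with $\nu(X')\le(q-1)^{100}$ and an event $\mathcal G$ such that the set
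\[
F=\big\{x\in V\cap(X\setminus X'):\ \Delta_{xy}(S)\le s|b_{xy}|^2\text{ for some sample point }y\notin X'\big\}
\]
satisfies
\[
\Ex[\nu(F)\mathbf 1_{\mathcal G}]\le10q^{-2},\qquad
\Pr\{S\text{ is regular and }\mathcal G\text{ fails}\}\le11q^{-2}.
\]
\end{lemma}

\begin{proof}
We have $q^{100}/2\le(q-1)^{100}$. If $\nu(X)\le q^{100}/2$, take $X'=X$ and let $\mathcal G$ be the sure event. Assume from now on that $\nu(X)>q^{100}/2$. We call a point $y$ in the definition of $F$ a \emph{witness} for $x$. A witness satisfies $\Delta_{xy}(S)>0$, so $b_{xy}\ne0$.

\emph{Step 1: construction of $X'$ and $\mathcal G$.}
Using a $1/2$-net of the unit sphere, partition $\cM\setminus\{0\}$ into at most $5^D$ cones, such that $\langle b,b'\rangle\ge|b||b'|/2$ for any $b,b'$ in the same cone. For a cone $\Gamma$ and a scale $\rho\in\{2^i:i\in\mathbb Z\}$, say that $b$ has \emph{type} $(\Gamma,\rho)$ if $b\in\Gamma$ and $\rho/2<|b|\le\rho$. Only finitely many types occur among the $b_{xy}$.

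A \emph{matching} of a given type is a finite family of disjoint intervals, grouped into ordered pairs of equal length. We require that $a$ is constant on each interval, and that $b_{xy}$ has the given type when $x$ lies in the first interval of a pair and $y$ in the second. Translation matches each point of one interval with a point of the other. The mass of a matching is the mass of its union.

Let $j=\lceil103\log_2q\rceil$, so that $5^D\cdot6j\le q$. For each cone separately, visit the scales in decreasing order. At each scale, greedily build a matching of that type from points not yet used for this cone, until its mass equals $q^{21}$ or no unused pair of that type remains. In the first case call the type \emph{saturated}. Group consecutive scales into \emph{runs}, closing a run at the first scale where its total matched mass is at least $q^{21}$. Stop when $6j$ runs have closed or no scales remain. Call a vector of the cone \emph{short} if its scale lies below $6j$ closed runs.

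Each run has mass at most $2q^{21}$, and each saturated type closes a run. Thus there are at most $q$ saturated types in all, and the union $X^{(2)}$ of all the matchings has mass at most $2q^{22}$. By construction, if $x,y\notin X^{(2)}$ and $b_{xy}\ne0$, then $b_{xy}$ is short or has a saturated type.

The set $X^{(3)}=\{x:|a_x|>1/t\}$ has mass at most $mt\le q^{12}$. With $X^{(1)}$ from Lemma~\ref{lem:rank}, put
\[
X'=X^{(1)}\cup X^{(2)}\cup X^{(3)},\qquad Y=X\setminus X'.
\]
Then $\nu(X')\le q^{100}/2$. Let $\mathcal G$ be the event that
\[
S\text{ is regular},\qquad \nu(V\cap X)\le q,\qquad \Theta_Y(S)\le q^{-6}/2.
\]
The second condition fails with probability at most $q^{-2}$, by Lemma~\ref{lem:shrink}(a) with $q^{-2}$ in place of $\delta$. The third fails with probability at most $10q^{-2}$, by Lemma~\ref{lem:rank}. This proves the bound on $\mathcal G$.

Given the two matched points between which a sample point is located, it is equally likely to be either, independently of the other samples. Moving it from the second to the first adds to $S$ a vector of the matching's type. Such moves do not affect the sample points outside $X'$, so a witness remains in the sample.

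A set of mass at least $q^{21}$ receives fewer than $q^{20}$ samples with probability at most $e^{-q^{21}/8}$. Since $\nu(F)\le q$ on $\mathcal G$, the cases in which this happens to a closed run or saturated matching used below contribute at most $q^{-2}$ in total. We disregard them in Steps 2--4.

\emph{Step 2: short vectors.}
Fix a cone $\Gamma$ with $6j$ closed runs. In each of the runs numbered $5,10,\dots,5j$, select the sample point of smallest index. Condition on everything except the $j$ binary choices of position for these points. The corresponding vectors $v_1,\dots,v_j\in\Gamma$ satisfy $|v_{i+1}|\le|v_i|/16$. Every short $b\in\Gamma$ satisfies $|b|\le2^{-j}|v_j|\le|v_j|/(3s)$.

Take two of the $2^j$ configurations, both regular. We can name their matrices so that $S'-S=v_i+u$ for some $i$, with $|u|\le|v_i|/15$. For short $b_{xy}\in\Gamma$, inequality~\eqref{eq:lin} gives
\[
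\Delta_{xy}(S')\le\Delta_{xy}(S)-\Big(\frac12-\frac1{15}-0.03\cdot\frac{16}{15}\Big)|b_{xy}||v_i|
\le\Delta_{xy}(S)-s|b_{xy}|^2 .
\]
If such a $y$ is a witness for $x$ at $S$, then $x$ is not missed at $S'$. Hence each $x$ belongs to $F$ through a short vector of $\Gamma$ in at most one regular configuration. Summing over the cones, short vectors contribute at most $5^Dq^{100}2^{-j}\le q^{-2}$ to $\Ex[\nu(F)\mathbf 1_{\mathcal G}]$.

\emph{Step 3: a chain for a saturated type.}
Fix a saturated type $(\Gamma,\rho)$, and let $p\ge q^{20}$ be the number of samples in its matching. Condition on everything except their binary choices. We can generate these choices by ordering the $p$ points uniformly at random, drawing an independent $i\sim\operatorname{Bin}(p,1/2)$, and placing exactly the first $i$ points at their first locations. Condition on the ordering as well. This gives a chain of configurations with matrices $S_0,\dots,S_p$, whose increments have type $(\Gamma,\rho)$.

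Let $V_i$ be the violation set of configuration $i$, and let $F_i$ be the part of its set $F$ that has a witness with $b_{xy}$ of type $(\Gamma,\rho)$. Call $i$ \emph{good} if the configuration satisfies $\mathcal G$.

Suppose that $b_{xy}$ is within $0.04\rho$ of a vector of type $(\Gamma,\rho)$. Its inner product with each increment is at least $(1/8-0.04)\rho^2$. Since $1/8-0.04-0.03\cdot1.04>1/20$ and $q\ge20s$, inequality~\eqref{eq:lin} gives
\begin{equation}\label{eq:drift}
\Delta_{xy}(S_{i'})\le\Delta_{xy}(S_i)-s\rho^2\qquad\text{for good $i,i'$ with $i'\ge i+q$.}
\end{equation}
In particular, each $x$ belongs to $F_i$ for at most $q$ good indices $i$.

Step 4 will show that every window $W$ of $q^{10}$ consecutive integers satisfies
\begin{equation}\label{eq:window}
\sum_{i\in W\text{ good}}\nu(F_i)\le2q^7 .
\end{equation}
Assume this for now, and partition the integers into such windows. The binomial probabilities are unimodal and at most $p^{-1/2}\le q^{-10}$. Except for a window containing the mode and its two neighbors, the largest probability in a window is at most the average over the next window toward the mode. The window maxima therefore sum to at most $4q^{-10}$. By~\eqref{eq:window}, each saturated type contributes at most $8q^{-3}$, and all of them together at most $8q^{-2}$. With Steps 1 and 2, this gives $\Ex[\nu(F)\mathbf 1_{\mathcal G}]\le10q^{-2}$.

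\emph{Step 4: proof of~\eqref{eq:window}.}
Let $i_0$ be the first good index in $W$; if there is none, the sum is empty. Put $T_i=\{x\in Y:\rk_x(S_i)\le q\}$. These sets all have the same mass, which is at most $q$. For good $i$ we have $F_i\subseteq V_i\cap Y\subseteq T_i$.

Let $\zeta=\rho/100$, and call $y$ \emph{heavy} if
\[
\nu\{x\in T_{i_0}:|b_{xy}|\le\zeta\}\ge q^{-3}/2 .
\]
We claim that, for each good $i\in W$, the points of $T_i\setminus T_{i_0}$ that are not heavy have mass at most $q^{-3}$.

To prove this, take $x\in T_{i_0}\setminus T_i$ and $y\in T_i\setminus T_{i_0}$, and call the pair \emph{far} if $|b_{xy}|>\zeta$. The order of $x$ and $y$ reverses between $i_0$ and $i$. For a far pair,~\eqref{eq:lin} therefore gives
\[
0\le\Delta_{xy}(S_{i_0})\le1.03\,q^{10}\rho\,|b_{xy}|\le103\,q^{10}|b_{xy}|^2\le t|b_{xy}|^2/4 .
\]
Since $x\notin X^{(3)}$, Lemma~\ref{lem:one} shows that $y$ precedes $x$ at $S_{i_0}+ta_x$. Both $\rk_x(S_{i_0})$ and the mass of these points $y$ are at most $q$. So adding $ta_x$ lowers $w_x$ by at least their mass. Integrating over $x$, the far pairs have $\nu\otimes\nu$ measure at most $\Theta_Y(S_{i_0})\le q^{-6}/2$.

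Let $\omega$ be the common mass of $T_i\setminus T_{i_0}$ and $T_{i_0}\setminus T_i$. If $\omega\le q^{-3}$, the claim is immediate. Otherwise, each $y\in T_i\setminus T_{i_0}$ that is not heavy forms far pairs with a set of mass at least $q^{-3}/2$, and the claim follows from the bound on far pairs.

A family of heavy points with pairwise distances $|b_{yy'}|>2\zeta$ has at most $2q^4$ members, because their $\zeta$-neighborhoods in $T_{i_0}$ are disjoint. Taking a maximal family, we cover the heavy points by at most $2q^4$ sets $Q$ of diameter at most $4\zeta=0.04\rho$.

Fix one such $Q$. Let $i_1$ be the first good index in $W$ at which $F_{i_1}$ meets $Q$, if there is one. Choose $x_1\in F_{i_1}\cap Q$ and a witness $y$ with $b_{x_1y}$ of type $(\Gamma,\rho)$. If $i\ge i_1+q$ is good and $x\in F_i\cap Q$, then $\Delta_{xy}(S_i)>0$. By~\eqref{eq:drift},
\[
\Delta_{xy}(S_{i_1})>s\rho^2\ge\Delta_{x_1y}(S_{i_1}).
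\]
Thus $x$ has a higher score than $x_1$ at $S_{i_1}$, so $x\in V_{i_1}\cap X$. This set has mass at most $q$, and each point is counted at most $q$ times. The good indices $i\ge i_1+q$ therefore contribute at most $q^2$ to $\sum_i\nu(F_i\cap Q)$. The good indices with $i_1\le i<i_1+q$ also contribute at most $q^2$.

Finally, the points of $T_{i_0}$ contribute at most $q^2$ to the sum in~\eqref{eq:window}. That sum is therefore at most
\[
q^2+2q^4\cdot2q^2+q^{10}\cdot q^{-3}\le2q^7. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:out}]
Choose $q_1\ge q_0$ with $q_1^{100}\ge N$, and put $X_{q_1}=\Omega$. For $q=q_1,\dots,q_0+1$, apply Lemma~\ref{lem:ties} to $X_q$, and call the results $X_{q-1}$, $F_q$ and $\mathcal G_q$. Let $E=X_{q_0}$. Since $\sum_{q>q_0}q^{-2}\le1/q_0$, the lemma and Markov's inequality show that
\begin{equation}\label{eq:fewties}
S\text{ is regular}\quad\text{and}\quad\sum_q\nu(F_q)\le1,
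\end{equation}
except with probability $\delta+21/q_0\le2\delta$.

Define $V^*=V\setminus(E\cup\bigcup_qF_q)$ if $S$ is regular, and $V^*=\emptyset$ otherwise. This set depends symmetrically on the sample. We bound a moment of its measure by counting subsets, as in scenario optimization~\cite{CG}. Draw $N+r$ iid points. Call a set $T$ of $r$ indices \emph{special} if its points all lie in the set $V^*$ computed from the other $N$ points. Write $S_T$ for the matrix of those $N$ points, including the offset.

Suppose that $T\ne T'$ are both special. Pair the indices in $T\setminus T'$ with those in $T'\setminus T$ in any way. Let $(x,y)$ be the pair of points with the largest $|b_{xy}|$, where $x$ comes from $T$. Then $|S_T-S_{T'}|\le r|b_{xy}|$. The point $y$ belongs to the sample for $S_T$, and $x$ to the sample for $S_{T'}$, so
\[
\Delta_{xy}(S_T)>0,\qquad \Delta_{yx}(S_{T'})>0 .
\]
By~\eqref{eq:lin}, these two numbers sum to at most $1.03r|b_{xy}|^2$. Each is therefore at most $s|b_{xy}|^2$.

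Let $q$ be the smallest index for which $X_q$ contains $x$ or $y$. Neither point is in $E$, so $q>q_0$, and neither is in $X_{q-1}$. If $x\in X_q$, then $x\in F_q$ for the sample that omits $T$. If $y\in X_q$, then $y\in F_q$ for the sample that omits $T'$. Both contradict the definition of a special set.

Hence at most one set is special, and exchangeability gives
\[
\Ex\,\nu(V^*)^r\le N^r\binom{N+r}{r}^{-1}\le r!\,.
\]
By Markov's inequality, $\Pr\{\nu(V^*)>er\}\le e^{-r}\le\delta$. Combining this with~\eqref{eq:fewties} proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:finish}

Consider any instance. We may assume $N\ge2$. Let $B_1$ be the sum of $B$ and the matrices of the first $N_1=\lfloor N/2\rfloor$ samples, and put
\[
E_0=\{x:h_x(B_1)>\tau\}.
\]
We bound its mass by a standard leave-one-out argument (compare~\cite{SVG}). If $x\in E_0$, then
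\[
h_x(B_1+a_x)=\frac{h_x(B_1)}{1+h_x(B_1)}>\frac\tau2 .
\]
The scores at $B_1+a_x$ of the $N_1+1$ points involved sum to at most $m$, so at most $2m/\tau$ of them exceed $\tau/2$. Exchangeability gives $\Ex\,\nu(E_0)\le4m/\tau$. Thus, except with probability $\delta$,
\[
\nu(E_0)\le\frac{4m}{\tau\delta}\le(5^D/\delta)^c .
\]
Condition on the first $N_1$ samples and move them into the offset. There remain $N_2\ge N/2$ points. Proposition~\ref{prop:in} gives $\nu(V\cap E_0)\le c\lambda$, except with probability $11\delta$.

Let $\theta=\mu(\Omega\setminus E_0)$. If $N_2\theta\le8\log(1/\delta)$, then $\nu(V\setminus E_0)\le16\log(1/\delta)$ and we are done. Otherwise, except with probability $\delta$, the number $N'$ of remaining points outside $E_0$ is at least $N_2\theta/2\ge N\theta/4$. Condition on the indices and positions of the remaining points that lie in $E_0$, and move these into the offset too.

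After $\Omega\setminus E_0$ is rearranged and rescaled to $[0,1)$, the other $N'$ points form an instance. Its offset is at least $B_1$, so it satisfies~\eqref{eq:lev}. Its mass is $\nu'=N'\mu/\theta\ge\nu/4$, and its violation set $V'$ contains $V\setminus E_0$. Proposition~\ref{prop:out} provides a fixed set $E$ with $\nu'(E)\le q_0^{100}\le(5^D/\delta)^c$, such that $\nu'(V'\setminus E)\le1+er$ except with probability $3\delta$. Proposition~\ref{prop:in} gives $\nu'(V'\cap E)\le c\lambda$, except with probability $11\delta$.

Altogether, $\nu(V)\le c\lambda$ with probability at least $1-27\delta$. Replacing $\delta$ by $\delta/27$ completes the proof. \qed

\begin{remark}
The blocks, matchings and exceptional sets belong to the analysis alone. The estimator~\eqref{eq:est} uses all $N$ samples for both $\hat M$ and $\alpha$. The reduced-state variant of~\cite{DYEA} is covered by applying Theorem~\ref{thm:main} to a marginal of $\mu$.
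\end{remark}

\section{Examples}\label{sec:examples}

The first example shows that the structure of the estimator is essential to Theorem~\ref{thm:main}. The second limits any further improvement.

\subsection{Uniform Distribution on a Circle}

Let $\mu$ be uniform on the unit circle, as for a harmonic oscillator with random phase, and let $k=1$. By the classical law for uniform spacings, the largest arc without samples has measure $(1+o(1))\log N/N$ in probability. Some disk contains the rest of the circle and excludes this arc. Hence a quadratic sublevel set can contain all the data and still miss mass of order $\log N/N$. Any argument that uses only these two properties, including the one behind~\eqref{eq:old}, must lose the logarithm. By Theorem~\ref{thm:main}, the ellipse selected by the Christoffel function misses mass $O(1/N)$ in expectation.

\subsection{A Curve with Widely Separated Scales}

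\begin{proposition}\label{prop:lower}
Let $\epsilon,\delta\le1/2$. If the estimator~\eqref{eq:est} with $N$ samples solves Problem~\ref{prob} for every compactly supported $\mu$, then
\[
N\ge\frac1{2\epsilon}\max\Big\{m-1,\ \log\frac1\delta\Big\}.
\]
\end{proposition}

\begin{proof}
Let $u$ be uniform on $[0,1]$, let $v=e^{Ku}$ with $K>0$, and let $\mu_K$ be the law of $(v,v^{k+1},\dots,v^{(k+1)^{n-1}})$. On this curve the entries of $z_k$ are distinct powers $v^{e_1},\dots,v^{e_m}$, with $e_1>\dots>e_m=0$. If $N<m$, a nonzero polynomial in the span of these powers vanishes on the sample. Then $C=\infty$ almost everywhere, and the estimator fails. So assume $N\ge m$.

Fix sample parameters $u_1>\dots>u_N$, and put $S=N\hat M$. By the strict rearrangement inequality, each $m\times m$ minor of the feature matrix has a unique dominant term as $K\to\infty$. The Cauchy--Binet formula then gives
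\[
\frac{\log\det S}{2K}\longrightarrow\sum_{i=1}^me_iu_i .
\]
Adding a new parameter $u>u_{m-1}$, distinct from the others, strictly increases this limit. For its feature vector $z$,
\[
1+z^\top S^{-1}z=\frac{\det(S+zz^\top)}{\det S}\longrightarrow\infty .
\]
Since $\alpha\le N$, the new point is missed for all large $K$. By Fatou's lemma,
\[
\delta\ge\Pr\{1-u_{m-1}>\epsilon\}=\Pr\{\operatorname{Bin}(N,\epsilon)\le m-2\}.
\]
The right side is at least $(1-\epsilon)^N\ge e^{-2N\epsilon}$. By Markov's inequality it is also at least $1-N\epsilon/(m-1)$. Both bounds follow.
\end{proof}

For fixed $n$ and $k$, Theorem~\ref{thm:main} and Proposition~\ref{prop:lower} show that the worst-case sample complexity of~\eqref{eq:est} is $\Theta(\log(1/\delta)/\epsilon)$ over $\epsilon,\delta\le1/2$. Moreover, $D\le2^nm$. So for fixed $n$ the two bounds differ by a factor of at most $O(\log\log(D/\delta))$, uniformly in $k$, $\epsilon$ and $\delta$.

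\section{Conclusion}

The Christoffel reachable set estimator of~\cite{DYEA} attains the optimal dependence on the accuracy, for every distribution and without a calibration set. Its missed mass decays as $1/N$, and the dependence on $D$ remains linear up to an iterated logarithm.

The improvement concerns the order of growth. We have not optimized the constant in~\eqref{eq:new}, and we do not claim a numerical saving at moderate accuracies such as $\epsilon=0.05$. Since~\eqref{eq:old} and~\eqref{eq:new} apply to the same estimator, the smaller of them is always sufficient. Our results leave open whether the factor $\log\log(D/\delta)$ is necessary, and they do not close the gap between $m$ and $D$ when the state dimension grows.

\end{document}
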